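# Discovering Bounded-Degree Routing Trees in Logarithmically Many Unicast Slots under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive unicast tomography has reduced the number of pairwise probes needed to find a routing tree on $N$ end hosts from order $N^2$ to order $N\log N$. This need not save time. If a host can take part in only one probe per time slot, any method that compares one host with all the others needs about $N$ slots, as does exhaustive probing. We show that $O(\log N)$ slots suffice for every tree of bounded degree, balanced or not, whose similarities satisfy the δ-Margin Condition for a known δ. The result tolerates noise. If probes have independent zero-mean errors of variance at most $\sigma^2$ and the margin holds with slack $\gamma>0$, a randomized algorithm recovers the exact tree with probability at least $1-1/N$ in $O((1+\sigma^2/\gamma^2)\log N)$ slots. This order is optimal for every fixed bound $\ell\ge3$ on the number of children of a router. For such $\ell$ and $\sigma\ge\gamma$, even an idealized multicast measurement, which returns an independent Gaussian sample for every pair in every slot, needs the same order of time in the worst case.

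## I. Introduction

Network tomography infers the logical routing tree from a source to a set of end hosts without help from routers. A multicast probe reaches every host at once and so gives information about all pairs of hosts. Multicast is seldom available, and a unicast probe reports on just one pair. A basic question is how much this restriction costs.

Eriksson, Dasarathy, Barford and Nowak [1] showed that $N-1$ pairs are enough once the hosts are in a depth-first search (DFS) ordering. On balanced trees of bounded degree, they found such an ordering with $O(N\log N)$ probes. Their aim was timely maps, and in this respect the two parts of their method differ sharply. Call a set of probes on disjoint pairs a *slot*, which models a limit on the rate at which any one host may be probed. The $N-1$ consecutive pairs of an ordering fit into two slots. Finding the ordering, however, begins by comparing one host with all the others, which takes $N-1$ slots. Exhaustive probing, scheduled as a round-robin tournament, takes at most $N$.

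Our goal is to determine how many slots are really needed. We assume that routers have at most $\ell$ children, with $\ell$ fixed, and that the similarities satisfy the margin condition of [1]. Without noise the answer is $\Theta(\log N)$. With independent noise of variance at most $\sigma^2$, margin slack $\gamma>0$ and $\ell\ge3$, it is $\Theta((1+\sigma^2/\gamma^2)\log N)$. The noise term remains necessary even if every pair is sampled independently in every slot. So once $\sigma\ge\gamma$, measuring $N/2$ well-chosen pairs per slot is within a constant factor of measuring all of them, in the worst case.

The main idea is to replace a single reference host by a large *pool* of hosts, most of which lie below one point of the tree. Pools are discovered from the top down, with a constant amount of probing for each halving of scale. Meanwhile all hosts search for their own positions at once, using one another as references. At any moment a constant fraction of them may be misplaced. The core of the proof shows that misplaced hosts never accumulate in one part of the tree, so they neither corrupt the new pools nor overload the old ones.

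Section II reviews earlier work and Section III gives the model. Section IV recovers the tree from approximate similarities, and Section V finds these for small sets of hosts. Section VI gives the main algorithm and Theorem 1. Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

Topology inference from multicast measurements is studied in [2], [3]. For bounded degree, $O(N\log N)$ adaptive measurements suffice in several models [4], [5], [6], and Bastide and Groenland [7] prove a matching randomized lower bound. Noise-tolerant algorithms with small query counts appear in [8], [9], [10]. These results bound the total number of queries, not the number involving one host.

The closest parallel result is by Afshar, Goodrich, Matias and Osegueda [11]. They reconstruct a binary tree from noiseless triplet queries in $O(\log N)$ rounds, but their first round places two pivot leaves in $N-2$ queries. Devanny, Goodrich and Jetviroj [12] study rounds of disjoint queries for flat partitions. For sorting, logarithmically many rounds of disjoint comparisons suffice by the theorem of Ajtai, Komlós and Szemerédi [13], and Leighton, Ma and Plaxton [14] treat parallel sorting with faults. We know of no earlier $O(\log N)$ slot bound for trees, even without noise.

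We use several existing ideas. Search with backtracking comes from Feige, Raghavan, Peleg and Upfal [15], and was applied to trees in [8], [9]. Bounding misplaced items by how far they have strayed is central to [13]. The row and column step in Section V adapts Leighton's columnsort [16]. Sparse random graphs were used to find large classes in [12], and our pool construction combines this with weak regularity [17], [18], [19].

## III. Probing Model and Tree Geometry

Let $T$ be a rooted tree whose leaves are the $N$ hosts. Each internal node, or router, has between 2 and $\ell$ children. For distinct hosts $x,y$, let $p_{x,y}$ be the number of routers shared by their paths from the root, and let $s_{x,y}=s_{y,x}\ge0$ be their similarity.

**Condition 1:** Let $\delta>0$ and $0\le\gamma\le\delta$. The similarities satisfy the *δ-Margin Condition with slack γ* if, for all distinct hosts $x,y,z$,

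- $p_{x,y}>p_{x,z}$ implies $s_{x,y}-s_{x,z}>\delta+\gamma$, and
- $p_{x,y}=p_{x,z}$ implies $|s_{x,y}-s_{x,z}|\le\delta-\gamma$.

For $\gamma=0$ this is the δ-Margin Condition of [1]. Additive similarities, such as delay covariances, satisfy it with $\gamma=\delta$ if every link contributes more than $2\delta$.

A probe of $\{x,y\}$ returns $s_{x,y}$ plus an error of mean zero and variance at most $\sigma^2$. Errors are independent, and their law depends only on the pair. In each slot the algorithm probes a set of disjoint pairs, chosen using all earlier results. It knows $\ell,\delta,\gamma,\sigma$. We put $\kappa=1$ if $\sigma=0$. Otherwise we require $\gamma>0$ and put $\kappa=1+\sigma^2/\gamma^2$.

Implied constants depend only on $\ell$, and $\log$ has base 2. "With high probability" (w.h.p.) means with probability $1-O(N^{-2})$. We assume that $N$ is large, since bounded $N$ can be handled by exhaustive probing.

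**Proposition 1:** For a router $v$, let $h(v)$ be the minimum of $s_{x,y}/(8\delta)$ over the pairs whose paths separate at $v$. Every such pair has $s_{x,y}/(8\delta)\le h(v)+1/4$. If a router $v'$ is a child of $v$, then $h(v')>h(v)+1/8$.

*Proof:* Let $x,y$ and $x',y'$ both separate at $v$. One of $x',y'$, say $y'$, lies under a different child of $v$ than $x$. Then $s_{x,y'}$ is within $\delta$ of both $s_{x,y}$ and $s_{x',y'}$. For the second claim, let $x,y$ attain $h(v')$ and take $z$ under another child of $v$. Then $s_{x,y}>s_{x,z}+\delta$. ∎

We draw $T$ as a continuous tree with each router $v$ at depth $h(v)$. The root is extended upward to depth $-\infty$, and hosts sit at depth $+\infty$. A point counts as its own ancestor. Write $|q|$ for the depth of a point $q$, and $\langle q,q'\rangle$ for the depth of the lowest common ancestor of two points or hosts. The distance between points is $d(q,q')=|q|+|q'|-2\langle q,q'\rangle$. We have

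$$\langle q,q''\rangle\ge\min\{\langle q,q'\rangle,\langle q',q''\rangle\},\tag{1}$$

with equality when the two terms on the right differ.

A *trunk* is a nonempty closed set of points, with depths bounded above, that contains the ancestors of all its points. The *projection* of a point or host onto a trunk is its deepest ancestor in the trunk. Projection does not increase distances.

Routers are more than $1/8$ apart and have bounded degree. Hence there is a constant $C$ with the following properties.

- **(G1)** A ball of radius $R$ has total length at most $C^{R+1}$. It contains at most $C^{R+1}$ points of integer depth, and at most $C^{R+1}$ points at pairwise distances above 1.
- **(G2)** A set of hosts whose pairwise values $\langle x,y\rangle$ all lie in $[t,t+R]$ has at most $C^{R+2}$ members.
- **(G3)** Let $Y$ be a set of hosts and $1\le n<|Y|$. Let $\rho$ be the projection onto the trunk of points with more than $n$ hosts of $Y$ below them. At most $C^{R+2}n$ hosts $x\in Y$ have $\rho(x)$ in a given ball of radius $R$.

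For (G2), the hosts have distinct ancestors at the first integer depth beyond $t+R$. For (G3), the first ancestor of $x$ at an integer depth beyond $|\rho(x)|$ has at most $n$ hosts of $Y$ below it.

A *reading* of a pair is an estimate of $s_{x,y}/(8\delta)$, rounded to an integer. It is *accurate* if it is within 1 of $\langle x,y\rangle$. By Proposition 1, it is enough to estimate $s_{x,y}$ within $\delta$. For any constant $\eta>0$, a median of means over $O(\kappa)$ probes is therefore accurate with probability at least $1-\eta$. We take $\eta$ as small as needed.

A *stage* takes one reading on every edge of a bounded-degree multigraph. By greedy edge coloring, a stage costs $O(\kappa)$ slots.

**Definition 1:** An *E-sketch* of a set $Y$ is a symmetric matrix $w$ with $|w(x,y)-\langle x,y\rangle|\le E$ for all distinct $x,y\in Y$.

The *closure* of a graph with edge values assigns to each pair the maximum, over paths joining it, of the smallest value on the path. Diagonal entries are $+\infty$. By (1), if all edge values have error at most $E$, the closure is at most $\langle x,y\rangle+E$. In particular, the closure of an $E$-sketch is an $E$-sketch.

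## IV. Logical Topology Discovery from a Sketch

A sketch may blur several levels of the tree. We remove the blur by probing a bounded-degree graph built from a DFS ordering.

Let $u$ be a closure on $Y$. For each $t$, the relation $u(x,y)\ge t$ partitions $Y$ into *t-classes*. These are nested, so there is an ordering $y_1,y_2,\dots$ of $Y$ in which every class is an interval. Put $t_k=u(y_k,y_{k+1})$, and let $A_k$ be the $t_k$-class of $y_k$.

Fix $R>0$. An index $i$ is a *cut* of $A_k$ if $y_i,y_{i+1}\in A_k$ and $t_i<t_k+R$. The *block* $G_k$ consists of the hosts $y_i,y_{i+1}$ over all cuts $i$ of $A_k$. It contains $y_k$ and $y_{k+1}$.

**Proposition 2:** For distinct $x,y$ there is a $k$ with $u(x,y)=t_k$ and $x,y\in A_k$. Each $G_k$ meets every $(t_k+R)$-class inside $A_k$. If every $A_k$ has at most $\nu$ cuts, the pairs lying within blocks form a graph of degree at most $4\nu^2$.

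*Proof:* The value $u(x,y)$ is the smallest $t_k$ between $x$ and $y$ in the ordering. The cuts of $A_k$ are the boundaries between its $(t_k+R)$-classes, and there is at least one. This proves the first two claims.

Fix $i$. Among the $k$ for which $i$ is a cut of $A_k$, let $k_0$ minimize $t_k$. Every such $k$ has $A_k\subseteq A_{k_0}$ and $t_k\le t_i<t_{k_0}+R$, so it is itself a cut of $A_{k_0}$. There are therefore at most $\nu$ such $k$. Each host lies in at most $2\nu$ blocks, each of size at most $2\nu$. ∎

**Proposition 3:** Given an $E$-sketch of all hosts, with $E$ constant, $T$ can be recovered w.h.p. in $O(\kappa\log N)$ slots.

*Proof:* Let $u$ be the closure of the sketch, and form the blocks with $R=4E+1$. By (G2), each $A_k$ has $O(1)$ cuts. So in $O(\kappa\log N)$ slots we can estimate, w.h.p., every similarity within a block to error $\gamma/2$. For three hosts in a block, $p_{x,y}>p_{x,z}$ then holds exactly when the estimate of $s_{x,y}-s_{x,z}$ exceeds $\delta$.

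Now take any three hosts. Their smallest $u$-value, $t$, is attained at least twice. If the third value exceeds $t+2E$, that pair shares the longest path. Otherwise all three pairs separate at depth at most $t+3E$. Choose $A_k$ containing the three hosts, with $t_k=t$. Replace each host $x$ by a member $x'\in G_k$ of its $(t+R)$-class. Since $\langle x,x'\rangle>t+3E$, the three separation points do not change.

Thus every comparison of $p_{x,y}$ with $p_{x,z}$ is known. The hosts below the router where $x,y$ separate are $x$ and those $z$ with $p_{x,z}\ge p_{x,y}$, so $T$ is determined. ∎

## V. Sketching Small Sets of Hosts

We next sketch sets of polylogarithmic size. Repeating each reading $\log N$ times would be too slow, so Algorithm 1 rereads only pairs that could expose an error. Put $\nu=\lceil C^9\rceil$.

---
**Algorithm 1 – SmallSketch$(Y,\tau)$**

**Given:** A set $Y$ of $m$ hosts and an integer $\tau\ge1$.

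**Main Body:** Read every pair once. Then repeat the following $3(m^2+\tau)$ times. Let $w$ hold the lower median of the readings of each pair, and let $u$ be its closure. Form the blocks with $R=3$.

1. If some pair has $w<u-2$, read it and the edges of a simple path attaining its $u$-value.
2. Otherwise, if some $A_k$ has at least $\nu$ cuts, choose $\nu+1$ of its hosts from different $(t_k+3)$-classes and read all their pairs.
3. Otherwise, read all pairs within blocks.

**Output:** The entrywise median of the matrices $u$.

---

**Proposition 4:** Algorithm 1 uses $O(m^2+\tau)$ stages and returns a 1-sketch with probability at least $1-e^{-\tau}$.

*Proof:* Each iteration is one stage. We claim that if $w$ is accurate on all pairs selected in an iteration, then $u$ is a 1-sketch.

Under this assumption, case 1 contradicts (1). In case 2, the chosen hosts have all their values $\langle x,y\rangle$ in $[t_k-3,t_k+4]$, contradicting (G2). In case 3 the consecutive pairs are accurate, so (1) gives $\langle x,y\rangle\ge u(x,y)-1$ for all pairs. For the upper bound, take $k$ as in Proposition 2, and take $x',y'\in G_k$ in the $(t_k+3)$-classes of $x,y$. Then $\langle x,x'\rangle$ and $\langle y,y'\rangle$ are at least $t_k+2$, while $\langle x',y'\rangle\le w(x',y')+1\le t_k+1$. Hence $\langle x,y\rangle\le t_k+1$, proving the claim.

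For a pair $e$, let $Z_e$ count the integers $k\ge1$ for which the median of its first $k$ readings is inaccurate. By the claim, $u$ fails to be a 1-sketch in at most $\sum_eZ_e$ iterations. The $Z_e$ are independent, and $\Pr(Z_e\ge k)\le\sum_{i\ge k}(4\eta)^{i/2}$. For small $\eta$ we get $\mathbb E\exp(Z_e)\le2$. By Markov's inequality, $\sum_eZ_e\le m^2+\tau$ with probability at least $1-e^{-\tau}$. In that case most of the matrices $u$ are 1-sketches. ∎

The next proposition says that knowledge of the large subtrees leaves only small subproblems.

**Proposition 5:** Let $Y,n,\rho$ be as in (G3), and let $E$ be constant. Suppose we know a symmetric matrix $w$ such that, for distinct $x,y\in Y$,

$$\langle\rho(x),\rho(y)\rangle-E\le w(x,y)\le\langle x,y\rangle+E.\tag{2}$$

Without probing, we can find subsets of size $O(n)$, with each host in $O(1)$ of them, such that $w$ has error at most $E$ on every pair not contained in one of the subsets.

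*Proof:* The depth $|\rho(x)|$ is the $\lfloor n\rfloor$-th largest value of $\langle x,y\rangle$ over $y\ne x$. Let $t_x$ be the $\lfloor n\rfloor$-th largest value of $w(x,y)$. Every $y$ below $\rho(x)$ has $\langle\rho(x),\rho(y)\rangle=|\rho(x)|$, so (2) shows that $t_x$ is within $E$ of $|\rho(x)|$. Hence $\min\{w(x,y),t_x,t_y\}$ is within $E$ of $\langle\rho(x),\rho(y)\rangle$, and we can estimate $d(\rho(x),\rho(y))$ within $4E$.

Choose a maximal set of center hosts at pairwise estimated distances above $4E+1$. For each center, form the subset of hosts within estimated distance $12E+1$. The size and overlap bounds follow from (G3) and (G1). If $\rho(x)=\rho(y)$, some subset contains both hosts. Otherwise $\langle x,y\rangle=\langle\rho(x),\rho(y)\rangle$, and (2) applies. ∎

**Proposition 6:** Consider a family of sets of size at most $\log^4N$, with each host in $O(1)$ of them. In $O(\log N)$ stages we can find, w.h.p., an $O(1)$-sketch of every set.

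*Proof:* Suppose we can find $E$-sketches of sets of size at most $m$, where $m$ is large. Let $k=\lfloor m^{1/3}\rfloor$ and $m<|Y|\le m^{5/4}$. We find a $3E$-sketch of $Y$ by three batches of parallel calls.

First, divide $Y$ into $k$ *rows* of size at most $m/2$ and sketch them. Order each row so that the classes of its closure are intervals.

Second, form $k$ *columns* by grouping the hosts according to their position in their row modulo $k$. Each column has at most $m/2+k\le m$ hosts. Sketch the columns, and let $w$ be the closure of all the row and column estimates.

Let $v$ be a point with more than $k^2$ hosts of $Y$ below it. Some row contains more than $k$ of these hosts. They lie in one $(|v|-E)$-class of that row. This class is an interval, so it meets every column. All of it lies below the ancestor of $v$ at depth $|v|-2E$. Any two hosts below $v$ are joined through their columns and this class, so their $w$-value is at least $|v|-3E$. Taking $v$ to be the lowest common ancestor of $\rho(x)$ and $\rho(y)$ gives (2), with $n=k^2$ and error $3E$.

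Third, sketch the subsets given by Proposition 5, which have size $O(k^2)\le m$. Together with $w$, they give a $3E$-sketch of $Y$.

Start from Algorithm 1 with $m=\lfloor\sqrt{\log N}\rfloor$ and $\tau=\lceil4\log N\rceil$, and apply this construction ten times. Since $(5/4)^{10}>8$, it reaches size $\log^4N$. There are $O(1)$ batches of calls to Algorithm 1, and each host is in $O(1)$ calls per batch. A union bound over the $O(N)$ calls completes the proof. ∎

## VI. Pool-Based Topology Discovery

It remains to obtain (2) for all hosts with $n$ polylogarithmic. Put $n_j=N/2^j$, and let $J$ be the largest index with $n_J\ge\log^3N$. The algorithm runs in generations $0,1,\dots,J$. Generation $j$ finds the subtrees with more than $n_j$ hosts.

### A. Landmarks

A *landmark* $b$ has a generation, a *pool* $Q_b$ of hosts, and an integer $t_b$. It stands for a point $z_b$ of depth $t_b$. Generation 0 has one landmark, whose pool is all hosts and whose point $z_0$ has depth 0.

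Let $S_j$ be the trunk formed by the ancestors of all $z_b$ of generation at most $j$, and let $\pi_j$ be the projection onto it. For $b$ of generation $g\ge1$, put $r_b=\pi_{g-1}(z_b)$. The *stem* of $b$ is the path from $r_b$ to $z_b$. The stem of the initial landmark is $S_0$. Thus $S_j$ is the union of the stems of generation at most $j$.

The algorithm *names* the ancestor of $z_b$ at integer depth $t$ by the pair $(b,t)$. Each landmark of generation $g\ge1$ has an *anchor* $a_b$, which is a named point of $S_{g-1}$.

For the analysis, let $H_j$ be the trunk of points with more than $n_j$ hosts below them, with $H_0=S_0$. Let $\rho_j$ be the projection onto $H_j$. Unlike $S_j$, the trunk $H_j$ is not random.

We maintain four invariants for every generation $g\ge1$ created so far. The constant $c>0$ is fixed later.

- **(L1)** Each landmark has $|Q_b|\ge cn_{g-1}$, and at least 99% of $Q_b$ lies below $z_b$. Its stem has length at least 2, and $d(r_b,a_b)\le10$.
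- **(L2)** Within a generation, each anchor belongs to $O(1)$ landmarks, and different anchors are more than 1 apart.
- **(L3)** Every point of $H_g$ is within distance 25 of $S_g$.
- **(L4)** The algorithm knows $\langle z_b,z_{b'}\rangle$ within 1 for all landmarks $b,b'$.

Two consequences will be used throughout. First, for named points $q=(b,t)$ and $q'=(b',t')$ we have

$$\langle q,q'\rangle=\min\{t,t',\langle z_b,z_{b'}\rangle\},\qquad|\pi_i(q)|=\min\{t,\max_{b''}\langle z_b,z_{b''}\rangle\},$$

where $b''$ ranges over generations at most $i$. By (L4), the algorithm can estimate within 3 each of $d(q,q')$, $d(\pi_i(q),q')$, and the distance from $q$ to a stem.

Second, only $O(1)$ stems pass within distance 22 of a point $q$. Those of generation $g\ge1$ have anchors within 32 of $\pi_{g-1}(q)$, so by (L2) and (G1) there are $O(1)$ per generation. Stems of different generations share at most one point, and each has length at least 1 inside the ball of radius 23 around $q$. By (G1), only $O(1)$ generations occur.

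### B. The Search of One Host

Every host $x$ has a stack of entries $(i,q)$, where $q$ is a named point of $S_i$. An entry is *correct* if $d(q,\pi_i(x))\le3$. The bottom entry is $(0,z_0)$. It is correct and is never removed. Write $q_x$ for the point in the top entry.

A *query* by $x$ to a landmark $b$ returns an integer at most $t_b$. The answer is *accurate* if it is within 1 of $\langle x,z_b\rangle$. Section VI-C explains how queries are answered.

---
**Algorithm 2 – Step$(x,j)$**

**Given:** The current generation $j$ and the top entry $(i,q)$ of host $x$.

**Main Body:**

1. Put $i'=\min\{i+1,j\}$. Let $L$ be the set of landmarks of generation at most $i'$ whose stems are within estimated distance 19 of $q$.
2. Query each $b\in L$ a constant odd number of times, and let $w_b$ be the median answer.
3. Let $b$ maximize $w_b$, and put $q'=(b,w_b)$.
4. If the estimate of $d(\pi_i(q'),q)$ is at most 9, push $(i',q')$. Otherwise pop the top entry, unless it is the bottom one.

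**Output:** The updated stack.

---

Whatever the answers are, generations never decrease up the stack, and an entry $(i',q')$ directly above $(i,q)$ satisfies

$$d(\pi_i(q'),q)\le12.\tag{3}$$

Number the entries from the bottom, and let $i_r$ be the generation of entry $r$. Put $\chi_r=-1$ if entry $r$ is correct and $\chi_r=1$ otherwise. The *lag* of $x$ in generation $j$ is

$$V_x=1+\max_r\Big(j-i_r+\sum_{r'\ge r}\chi_{r'}\Big).$$

Taking $r$ to be the highest correct entry shows that $V_x\ge0$. It also shows that this entry has generation at least $j-V_x$ and at most $V_x$ entries above it. In particular, $V_x=0$ implies $d(q_x,\pi_j(x))\le3$.

**Proposition 7:** Assume (L1)–(L4) and keep $j$ fixed. A step increases $V_x$ by at most 2. If all its medians $w_b$ are accurate, the new lag is at most $\max\{V_x-1,0\}$.

*Proof:* We have $V_x\ge j-i$. From the definition of the lag:

- Pushing a correct entry gives lag $\max\{V_x-1,j-i'\}\le\max\{V_x-1,0\}$.
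- Pushing an incorrect entry gives lag $\max\{V_x+1,j-i'+2\}\le V_x+2$.
- Popping a correct entry gives lag at most $V_x+1$.
- Popping an incorrect entry gives lag at most $V_x-1$.

It remains to show that a step with accurate medians pushes a correct entry or pops an incorrect one.

Let $S_L$ be the trunk of ancestors of the points $z_b$ with $b\in L$, and let $v$ be the projection of $x$ onto it. The depth $|q'|$ is within 1 of $|v|$, and $\langle q',v\rangle\ge|q'|-1$. Hence $d(q',v)\le3$. Also, $L$ includes every stem of generation at most $i'$ within distance 16 of $q$.

Suppose $d(q,\pi_i(x))\le16$. The point $\pi_{i'}(x)$ lies on a stem of generation at most $i'$ that contains $\pi_i(x)$. Thus $v=\pi_{i'}(x)$, and $(i',q')$ is correct. If the top entry is also correct, then $d(\pi_i(q'),q)\le6$ and the step pushes.

Suppose $d(q,\pi_i(x))>16$, so that the top entry is incorrect. The first 16 units of the path from $q$ to $x$ lie in $S_i$, and hence in $S_L$. The point $\pi_i(v)$ is where this path leaves $S_i\cap S_L$. So $d(\pi_i(v),q)\ge16$ and $d(\pi_i(q'),q)\ge13$, and the step pops. ∎

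### C. Running All Searches at Once

All hosts take their steps simultaneously. Between steps, let $j$ be the generation of the latest step, with $j=0$ at the start, and measure lags in generation $j$. For $i\le j$ and $a\in S_i$, put

$$W(i,a)=\{x:\ d(\pi_i(x),a)\le80\ \text{ or }\ d(\pi_i(q_x),a)\le80\}.$$

Our last invariant says that no place becomes crowded. Here $\varepsilon=c/100$.

- **(L5)** Every $W(i,a)$ has at most $C_1n_i$ members, and at most $\varepsilon n_i$ of them have positive lag.

Call a query by $x$ to $b$ *local* if $b$ has generation 0, or if $b$ has generation $g\in[1,j+1]$, satisfies (L1), and has $d(\pi_{g-1}(q_x),a_b)\le40$. The queries of Algorithm 2 are local, because the stem of $b$ is within 22 of $q_x$ and projects to $r_b$.

**Proposition 8:** Assume (L5), and (L4) for generations up to $j$. A batch of $O(1)$ local queries per host can be answered in one stage. In a suitable order, each answer is accurate with probability at least $0.9$, conditionally on everything before it.

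*Proof:* For $b$ of generation $g\ge1$, call a host $y$ *available for $b$* if the estimate of $d(\pi_{g-1}(q_y),a_b)$ is at most 16. Every host is available for the initial landmark.

Process the queries in order of decreasing generation. For a query by $x$ to $b$, draw $y\in Q_b$ uniformly. The host $y$ accepts if it is available for $b$ and has accepted fewer than $K$ queries in this batch, where $K$ is a large constant. The answer is then the minimum of $t_b$ and a reading of $\{x,y\}$. If $y=x$ or $y$ declines, the answer is $t_b$. The pairs are chosen without seeing the readings and have bounded degree, so they form one stage.

For $y$ below $z_b$, we have $\min\{t_b,\langle x,y\rangle\}=\langle x,z_b\rangle$. An answer can therefore be inaccurate only in the following four ways.

1. The host $y$ is not below $z_b$. This has probability at most 1%.
2. The reading is inaccurate. This has probability at most $\eta\le1\%$.
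3. The host $y$ is below $z_b$ but unavailable. Since $\pi_{g-1}(y)=r_b$, lag zero would give $d(\pi_{g-1}(q_y),a_b)\le13$. So $y$ is a member of $W(g-1,a_b)$ with positive lag. By (L1) and (L5), this has probability at most 1%.
4. The host $y$ is available but has already accepted $K$ queries.

To bound the last case, suppose $g\ge1$ and $y$ has accepted a query by $x'$ to $b'$. Then $b'$ has generation at least $g$, and $y$ is available for both landmarks. Projecting onto $S_{g-1}$ gives

$$d(\pi_{g-1}(q_{x'}),a_b)\le40+19+19<80.$$

All such queries thus come from $W(g-1,a_b)$, and there are $O(n_{g-1})$ of them. They fill at most $O(n_{g-1}/K)$ hosts, which is below 1% of $Q_b$ for large $K$. For $g=0$ the same bound holds, since the pool has $N$ hosts and there are $O(N)$ queries. ∎

We now remove the dependence between hosts. Assign an independent coin, *bad* with probability $0.1$, to each combination of a host, a step, a position in the list $L$, and a repetition. By Proposition 8, we can couple the run with these coins so that, until an invariant is first violated, an answer is inaccurate only when its coin is bad.

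Call a step of $x$ *dirty* if some list position has a majority of bad coins, and *clean* otherwise. These events are independent across hosts and steps. For any constant $\theta\in(0,1/4]$, enough repetitions make each step dirty with probability at most $\theta^8$.

Each generation $j\ge1$ has two steps, and generation $J$ has further steps at the end. Define $U_x$ from the coins alone, starting at 0:

- A dirty step adds 3.
- A clean step that is first in its generation changes nothing.
- Any other clean step subtracts 1, unless $U_x=0$.

Advancing the generation adds 1 to $V_x$. So Proposition 7 gives $V_x\le U_x$ after each step that is not preceded by a violation.

Suppose $U_x\ge k\ge1$. Say that $t$ steps have passed since $U_x$ was last zero, and that $f$ of them were dirty. Then $k\le3f-(\lfloor t/2\rfloor-f)$, so $f\ge(k+t)/8$. After any given step, therefore,

$$\Pr(U_x\ge k)\le\sum_{t\ge1}2^t\theta^{k+t}\le\theta^k.\tag{4}$$

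**Proposition 9:** There is a constant $C_1$, independent of $\varepsilon$, such that the following holds w.h.p. when $\theta$ is small enough. Invariant (L5) holds at the start and after every step that is not preceded by a violation.

*Proof:* At the start all lags are zero and $n_0=N$. For a host $y$ and integers $0\le m\le J$ and $k\ge0$, define the nonrandom set

$$B(y,m,k)=\{x:\ d(\rho_m(x),\rho_m(y))\le216+24k\}.$$

There are $O(\log N)$ steps. By (4), Chernoff's inequality and a union bound, two things hold w.h.p. after every step. All $U_x$ are at most $\log N$. Each set $B=B(y,m,k)$ with $1\le k\le\log N$ contains at most $2\theta^k|B|+O(\log N)$ hosts with $U_x\ge k$.

Let $x\in W(i,a)$ have lag $k$, and put $m=\max\{i-k,0\}$. The highest correct entry of $x$ has generation at least $m$ and at most $k$ entries above it. Projecting these entries onto $S_m$ and using (3) gives $d(\pi_m(x),\pi_m(q_x))\le3+12k$. Hence

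$$d(\pi_m(x),\pi_m(a))\le83+12k.$$

We also have $d(\rho_m(x),\rho_m(\pi_m(x)))\le25$. Indeed, the two points coincide if $\pi_m(x)$ is at or below $\rho_m(x)$. Otherwise $\pi_m(x)$ lies in $H_m$ and is the projection of $\rho_m(x)$ onto $S_m$, so (L3) applies.

Thus $\rho_m(x)$ is within $108+12k$ of $\rho_m(\pi_m(a))$. All members of $W(i,a)$ with lag $k$ therefore lie in a single set $B(y,m,k)$. By (G3) and $n_m\le2^kn_i$, this set has at most $C_0^{k+1}n_i$ members, where $C_0$ depends only on $\ell$. (For $m=0$, use $|B|\le n_0$.)

So at most $C_0n_i$ members have lag zero. The number with positive lag is at most

$$\sum_{k\ge1}2\theta^kC_0^{k+1}n_i+O(\log^2N)\le\varepsilon n_i$$

for small $\theta$, because $n_i\ge\log^3N$. Take $C_1=C_0+1$. ∎

### D. Creating the Next Generation

New pools are found among hosts that currently place themselves near one another. The following tool is proved in the appendix.

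**Proposition 10:** Fix $\alpha\in(0,1)$. Given a set $Y$ of $n$ hosts, one stage and polynomial computation yield at most $4/\alpha$ pairs $(Q,t)$, with $Q\subseteq Y$ and $t$ an integer. With probability $1-e^{-\Omega(n)}$:

- Each $Q$ has at least $\alpha n/2$ hosts, and at least 99% of them lie below one point $z$ of depth $t$.
- For every point $v$ with at least $\alpha n$ hosts of $Y$ below it, one of these points $z$ has $\langle z,v\rangle\ge|v|-3$.

Put $C_2=C^{11}$, $\alpha=1/(4C_1C_2)$ and $c=\alpha/(8C_2)$. The constants are chosen without circularity. First comes $C_1$, then $\alpha,c,\varepsilon$, then $\theta$, then the number of repetitions, and finally $K$.

---
**Algorithm 3 – Grow$(j)$**

**Given:** The stacks and the landmarks of generations up to $j$.

**Main Body:**

1. Partition the hosts into *bins*. To form a bin, pick an unassigned host and take its top point as the anchor $a$. The bin consists of all unassigned hosts whose top points are within estimated distance 4 of $a$.
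2. Apply Proposition 10 to every bin with at least $n_j/(4C_2)$ hosts. Each resulting $(Q,t)$ with $t\ge|a|+12$ becomes a landmark with the bin's anchor $a$.
3. Every host in such a bin queries the old landmarks whose stems are within estimated distance 19 of $a$. It also queries the new landmarks whose anchors are within estimated distance 23 of $a$.
4. For each new $b$ and each $b'\ne b$ queried by its bin, estimate $\langle z_b,z_{b'}\rangle$ by the minimum of $t_b$ and the median answer received by $Q_b$. For distinct landmarks, record the closure of all such estimates made so far.

**Output:** The landmarks of generation $j+1$.

---

**Proposition 11:** If (L1)–(L5) hold for generation $j<J$, then Algorithm 3 uses two stages and establishes (L1)–(L4) for generation $j+1$, except with probability $e^{-\Omega(\log^3N)}$.

*Proof:* Different anchors are more than 1 apart, which gives (L2). Top points in a bin are within 7 of its anchor $a$. By (L5), a bin has at most $C_1n_j$ hosts, and at most $\varepsilon n_j$ have positive lag. Each of the others has $d(\pi_j(y),a)\le10$.

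*(L1).* A new pool has at least $cn_j$ hosts, so it contains a host $y$ of lag zero below $z_b$. Then $|\pi_j(y)|\le|a|+10\le t_b-2$. Hence $r_b=\pi_j(y)$, and (L1) follows.

*(L3).* Let $v\in H_{j+1}$ be more than 25 from $S_j$. More than $n_j/2$ hosts lie below $v$, and all project to $\pi_j(v)$. By (L5), at least $n_j/4$ of them have lag zero. Their anchors are within 10 of $\pi_j(v)$, so they occupy at most $C_2$ bins. One bin contains at least $n_j/(4C_2)$ of them, which is at least an $\alpha$ fraction of that bin. Proposition 10 supplies a point $z$ with

$$|z|\ge\langle z,v\rangle\ge|v|-3>|a|+12.$$

This point is retained, so $v$ is within 3 of $S_{j+1}$.

*(L4).* Each host makes $O(1)$ queries in line 3. They are local, since the relevant distance is at most $7+22+10$ for an old landmark and $7+26$ for a new one. For $y$ below $z_b$, we have $\min\{t_b,\langle y,z_{b'}\rangle\}=\langle z_b,z_{b'}\rangle$. By Proposition 8 and Chernoff's inequality, all the direct estimates in line 4 have error at most 1, except with probability $e^{-\Omega(n_j)}$.

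Order the landmarks by generation, breaking ties arbitrarily. We claim that each new $b$ is measured against an earlier $b'$ that maximizes $\langle z_b,z_{b'}\rangle$. If this maximum is $|r_b|$, it is attained by an old landmark whose stem contains $r_b$. Otherwise it is attained by a new landmark with $r_{b'}=r_b$, whose anchor is within 20 of $a_b$. Line 3 includes both kinds.

For any earlier $b''$, both $\langle z_b,z_{b'}\rangle$ and $\langle z_{b'},z_{b''}\rangle$ are then at least $\langle z_b,z_{b''}\rangle$. By induction, $b$ and $b''$ are joined by a path of measured pairs whose true values are all at least $\langle z_b,z_{b''}\rangle$. The closure therefore has error at most 1. ∎

### E. The Complete Algorithm

---
**Algorithm 4 – PoolTopology**

**Given:** The $N$ hosts and the parameters $\ell,\delta,\gamma,\sigma$.

**Main Body:**

1. For $j=1,\dots,J$, run Grow$(j-1)$. Then let every host take two steps in generation $j$.
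2. Let every host take $M=20\lceil\log N\rceil$ further steps in generation $J$. Let $w(x,y)$ be the median, over these steps, of the estimate of $\langle q_x,q_y\rangle$.
3. Apply Proposition 5 to $w$ with $n=n_J$ and $E=32$. Sketch the resulting subsets by Proposition 6, and substitute their entries into $w$.
4. Apply Proposition 3 to $w$.

**Output:** The reconstructed tree. The algorithm stops and reports failure if a stage exceeds its degree bound.

---

**Theorem 1:** Let $T$ be any routing tree on $N$ hosts whose routers have at most $\ell$ children. Assume Condition 1 and the independent noise model of Section III, with known parameters. With probability at least $1-1/N$, Algorithm 4 recovers $T$ exactly in at most $C_\ell\,\kappa\log N$ slots, where $C_\ell$ depends only on $\ell$. For fixed $\ell$, its computation is polynomial in $N$ and $\kappa$.

*Proof:* By Propositions 9 and 11, w.h.p. there is no first violation of an invariant, so all of them hold throughout.

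W.h.p., every host enters line 2 with $U_x\le\log N$ and has at most $M/40$ dirty steps there. Each clean step that ends with $U_x>0$ has lowered $U_x$ by 1. So at most $\log N+4(M/40)\le0.15M$ of these steps end with $U_x>0$. Any two hosts thus both have lag zero after a majority of the steps. It follows that $w(x,y)$ is within 7 of

$$\langle\pi_J(x),\pi_J(y)\rangle=\min\{\langle x,y\rangle,|\pi_J(x)|,|\pi_J(y)|\}.$$

By (L3), $|\pi_J(x)|\ge|\rho_J(x)|-25$. This proves (2) with $E=32$.

The subsets in line 3 have size $O(\log^3N)$. Propositions 5 and 6 therefore give an $O(1)$-sketch of all hosts, and Proposition 3 gives $T$.

Lines 1–3 use $O(\log N)$ stages, and line 4 uses $O(\kappa\log N)$ slots. The failure probability is $O(N^{-2})$. Every computation described is polynomial. ∎

In particular, each host is probed $O(\kappa\log N)$ times, and the total number of probes is $O(\kappa N\log N)$.

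## VII. Lower Bounds and Comparison

Part (a) below is close to known bounds [7], and we include a short proof for our model. Part (b) is a standard testing argument.

**Theorem 2:** Consider a randomized algorithm that recovers, with probability at least $1/2$, every tree with at most $\ell$ children per router whose similarities satisfy Condition 1.

(a) Even without noise, some binary tree requires $(1/16-o(1))N\log N$ probes in expectation, and hence $\Omega(\log N)$ slots.

(b) Let $\ell\ge3$ and $\gamma>0$, and let the errors be Gaussian with variance $\sigma^2$. For large $N$, the algorithm needs more than $\frac49(\sigma/\gamma)^2\ln N$ slots in the worst case. This holds even if every slot returns an independent sample for every pair.

*Proof:* (a) Give each host an independent infinite string of fair bits. Let $s_{x,y}$ be $3\delta$ times the length of the common prefix. This defines a binary tree satisfying Condition 1.

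Answer a probe by revealing the two strings up to and including their first difference. A position containing a new bit ends the comparison with probability $1/2$, so a probe reveals at most four new bits in expectation.

Fix the algorithm's coins and put $B=\frac12N\log N$. The runs that reveal at most $B$ bits have at most $2^B$ different outputs. A binary tree has at most $2^N$ automorphisms, so by symmetry each labeled tree has probability at most $2^N/N!$. These runs therefore contribute at most $2^{B+N}/N!=o(1)$ to the success probability. More than $B$ bits must be revealed with probability at least $1/2-o(1)$, which gives the probe bound. A slot holds at most $N/2$ probes.

(b) Group the hosts into $\lfloor N/3\rfloor$ triples. Attach the triples and any remaining hosts to a fixed binary tree with additive link weights $3\delta$. For a triple $x,y,z$ attached at similarity $s$, put $s_{x,z}=s_{y,z}=s$.

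Choose independently and uniformly between two options for each triple. In the first, the three hosts are siblings and $s_{x,y}=s+\delta-\gamma$. In the second, $x$ and $y$ share one more router and $s_{x,y}=s+\delta+2\gamma$. Both options satisfy Condition 1.

After $m$ slots, the best test for a triple errs with probability $\Phi(-3\gamma\sqrt m/(2\sigma))$, where $\Phi$ is the standard normal distribution function. For $m\le\frac49(\sigma/\gamma)^2\ln N$ this is at least $N^{-1/2-o(1)}$. The triples are independent, so the probability of deciding all of them correctly tends to zero. ∎

Table I compares the noiseless bounds for fixed $\ell$. A triplet query in [11] is counted as three pairwise probes.

**Table I. Slots and probes without noise**

| Methodology | Trees | Slots | Probes |
|---|---|---|---|
| Exhaustive probing | All | $\Theta(N)$ | $\Theta(N^2)$ |
| Margin-based DFS ordering [1] | Balanced | $\Omega(N)$ | $O(N\log N)$ |
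| Parallel pivoting [11] | Binary | $\Omega(N)$ | $O(N\log N)$ |
| Theorem 1 | Bounded degree | $O(\log N)$ | $O(N\log N)$ |
| Lower bound | Binary | $\Omega(\log N)$ | $\Omega(N\log N)$ |

## VIII. Conclusions / Future Work

For bounded-degree trees under a margin condition, a limit of one probe per host per slot still permits discovery in logarithmic time. With independent noise, $\ell\ge3$ and $\sigma\ge\gamma$, this limit costs only a constant factor over sampling all pairs, in the worst case.

The result has several limits. It is asymptotic, its constants are very large, and we have not tested the algorithm on a network. The source must be able to send $N/2$ probes per slot. Real measurements may have errors that are correlated across pairs, and neither theorem addresses that case. We have not determined the best dependence on $\ell$. Finally, the proof uses the margin to give the tree a geometry. Whether $O(\log N)$ slots suffice under the weaker Monotonic Condition of [1] is left open.

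## IX. Appendix

### A. Proof of Proposition 10

For a matrix $B$ indexed by $Y$, let $B(S,S')$ be the sum of its entries over $S\times S'$, and put $\|B\|_\square=\max_{S,S'}|B(S,S')|$. We use the theorem of Alon and Naor [18]: there are an absolute constant $c_1>0$ and a deterministic polynomial-time algorithm that finds $S,S'$ with $|B(S,S')|\ge c_1\|B\|_\square$. Let $\lambda>0$ be a small constant.

*Sampling.* Imagine that one reading has been drawn in advance for every pair, with value $+\infty$ on the diagonal. Except with probability $e^{-\Omega(n)}$, at most $2\eta n^2$ ordered pairs are inaccurate. For an integer $t$, let $A_t$ be the 0–1 matrix marking the readings that are at most $t$.

Choose $D$ independent uniform permutations of $Y$, and reveal the reading between each host and each of its images. This is one stage. Let $M_t(x,y)$ be $(n/D)A_t(x,y)$ times the number of permutations sending $x$ to $y$.

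For fixed $S,S'$, the mean of $M_t(S,S')$ is $A_t(S,S')$. Exposing one image changes its conditional mean by at most $2n/D$. By Azuma's inequality, a deviation above $\lambda n^2$ has probability at most $2e^{-\lambda^2Dn/8}$. There are $4^n$ choices of $S,S'$ and at most $n^2+1$ different matrices $A_t$. For a large constant $D$, except with probability $e^{-\Omega(n)}$, we therefore have $\|M_t-A_t\|_\square\le\lambda n^2$ for all $t$.

*Approximation.* Following [17], [19], start with $F_t=0$ and apply the Alon–Naor algorithm to $M_t-F_t$. Suppose it finds a rectangle whose sum has absolute value at least $2\lambda n^2$. Then add $\lambda$, with the sign of that sum, to $F_t$ on the rectangle, truncate the entries to $[0,1]$, and repeat.

The sum of $A_t-F_t$ over that rectangle has the same sign and absolute value at least $\lambda n^2$. So each update lowers the sum of squared entries of $A_t-F_t$ by at least $\lambda^2n^2$, and there are at most $\lambda^{-2}$ updates. At the end, $\|A_t-F_t\|_\square\le(1+2/c_1)\lambda n^2$. The rectangles partition $Y$ into $O(1)$ *cells*, and $F_t$ is constant on each product of cells.

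Put $\zeta=(1+2/c_1)\lambda+2\eta$, which can be made as small as needed. Since readings are integers, we obtain two facts:

- If $\langle x,y\rangle\ge t+2$ throughout $S\times S'$, then $F_t(S,S')\le\zeta n^2$.
- If $\langle x,y\rangle<t$ throughout $S\times S'$, then $F_t(S,S')\ge|S||S'|-\zeta n^2$.

*Candidates.* Call $(Q,t)$ a *candidate* if $Q$ is a union of cells, $|Q|\ge\alpha n/2$, and $F_t(Q,Q)\le4\zeta n^2/\alpha^2$. Put $\beta=\alpha^2/100$.

All but a $\beta$ fraction of a candidate lies below one point of depth $t$. Otherwise, group $Q$ by ancestors at depth $t$, and divide the groups into two sides that each hold at least a $\beta$ fraction. The second fact gives $F_t(Q,Q)\ge(\beta\alpha^2/8-\zeta)n^2$, which is impossible for small $\zeta$.

Now let $Z$ be the set of hosts of $Y$ below a point $v$, with $|Z|\ge\alpha n$. Put $t=\lfloor|v|\rfloor-2$. Let $Q$ be the union of the cells that have at least an $\alpha/2$ fraction of their hosts in $Z$. Then $|Q\cap Z|\ge\alpha n/2$, and the first fact gives

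$$F_t(Q,Q)\le(2/\alpha)^2F_t(Z,Z)\le4\zeta n^2/\alpha^2.$$

So $(Q,t)$ is a candidate.

Raise $t$ for as long as $M_t$ stays unchanged. The pair remains a candidate, because $F_t$ and its cells depend only on $M_t$. This cannot continue forever, since a sufficiently deep point has only one host below it. It stops when $t+1$ is a revealed reading. The algorithm thus needs to examine only these $O(n)$ values of $t$, each with $O(1)$ unions of cells. Because $\beta n<\alpha n/2$, the point $z$ of the resulting candidate lies above a host of $Z$. Hence $\langle z,v\rangle\ge\min\{t,|v|\}\ge|v|-3$.

*Selection.* Scan the examined candidates by decreasing $t$. Keep a candidate if at least half of its hosts lie outside all those kept so far. At most $4/\alpha$ are kept.

A rejected candidate shares at least $\alpha^2n/16>2\beta n$ hosts with one that was kept earlier. Some host then lies below both of their points, so the kept point is at or below the rejected one. The guarantee for $v$ is therefore preserved. ∎
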